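# Norm convergence of the modified Mann algorithm for the unconstrained general split problem: a classification of operator pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The general split problem asks for a point $x$ such that $Ax$ and $Bx$ are fixed points of one operator $T$. We study the modified Mann algorithm for consistent problems of this kind in real Hilbert spaces, with no further constraint on $x$ and with step sizes in a compact subinterval of $(0,2/\|A^*A+B^*B\|)$. We determine all pairs $(A,B)$ of bounded linear operators for which the algorithm converges in norm for every metric projection $T$. They form four families, described by algebraic conditions on kernels and ranges. Exactly two of the families remain for proximity operators, and only the pairs of finite rank remain for demicontractive operators. For example, in infinite dimensions norm convergence holds for every projection if $(A,B)=(3I,-5I)$, but not if $(A,B)=(3I,5I)$.

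*Keywords:* general split feasibility problem, Mann algorithm, strong convergence, demicontractive operator

*2020 MSC:* 47J25, 47H10, 65K10.

## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be closed and convex, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The Split Feasibility Problem of Censor and Elfving [9] is to find $x\in C$ with $Ax\in Q$, and it is usually solved by Byrne's CQ algorithm [7]. Censor and Segal [10] and Moudafi [17] replaced the two sets by fixed point sets. Kangtunyakarn [15] added a second bounded linear operator $B$, asking that $Ax,Bx\in Q$. Combining these extensions, Charoensawan and Suparatulatorn [11] considered the problem of finding
$$x\in Fix(U)\quad\text{such that}\quad Ax,Bx\in Fix(T)$$
for demicontractive $U$ and $T$. They proved weak convergence of the following scheme, assuming consistency, demiclosedness and suitable parameters.

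**Algorithm 1.1.** Choose $x_0\in\mathcal H_1$ and set
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\big[Ux_n-\tau\big(A^*(I-T)Ax_n+B^*(I-T)Bx_n\big)\big],\quad n\ge0 .$$

Norm convergence cannot be expected when the constraints are unrelated. Hundal [14] showed that it fails for alternating projections, and Bauschke, Matoušková and Reich [3] deduced the same for averaged projections. Bauschke and Tung [4] recently gave a simpler family of examples, which also covers averaged projections onto a cone and its reflection in a hyperplane. Positive results assume regularity, as in Cegielski, Reich and Zalas [8], or some symmetry of the nonlinear data [1, 5, 6, 13, 18].

The distinctive feature of Algorithm 1.1 is that the *same* operator $T$ is applied to $Ax$ and to $Bx$. To isolate this feature we take $U=I$, so that the algorithm becomes
$$x_{n+1}=x_n-\gamma_n\big(A^*(I-T)Ax_n+B^*(I-T)Bx_n\big),\quad n\ge0, \tag{1}$$
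with $\gamma_n=\alpha_n\tau$. We ask: *which pairs $(A,B)$ force norm convergence of (1) on every consistent problem?* The answer involves four conditions.

- **(C1)** $A$ and $B$ have finite rank.
- **(C2)** For some $\theta\in(0,1)$, the operator $M=\theta A+(1-\theta)B$ has finite rank and $\mathcal H_1=\ker M+\ker(A-B)$.
- **(C3)** $A(\ker(A-B))=\mathcal H_2$.
- **(C4)** $A$ has finite rank and $B(\ker A)=\mathcal H_2$, or the same holds with $A$ and $B$ exchanged.

With the step sizes specified in Section 2, we prove the following.

| Class of operators $T$ | Norm convergence for the whole class holds exactly when |
|---|---|
| metric projections | (C1), (C2), (C3) or (C4) holds |
| proximity operators | (C1) or (C2) holds |
| demicontractive, with $I-T$ demiclosed at zero | (C1) holds |

No range is assumed to be closed. The counterexamples in [3, 4, 14] concern particular configurations, whereas we construct one for every pair that admits one. The positive results under (C2) and (C3) require neither regularity nor symmetry of $Q$.

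Two ideas are borrowed. Lemma 3.1(ii) adapts Bruck's argument for even convex functions [6] and its extensions [13, 18], and the subcase $M=0$ of (C2) is essentially a discrete form of those results. Lemma 3.4 uses Hundal's idea of lifting a curve by rapidly decreasing heights.

Section 2 collects the background. Section 3 proves the classification, and Section 4 gives examples.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $P_D$ for the metric projection onto $D$, and $d(\cdot,D)$ for the distance to $D$.

**Definition 2.1.** An operator $T$ with $Fix(T)\ne\emptyset$ is *$k$-demicontractive*, where $k<1$, if
$$\langle y-Ty,y-q\rangle\ge\tfrac{1-k}{2}\|y-Ty\|^2\quad\text{for all } y \text{ and all } q\in Fix(T).$$
It is *directed* if this holds with $k=-1$. The operator $I-T$ is *demiclosed at zero* if $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$ imply $Ty=y$.

Assume that $(A,B)\neq(0,0)$ and put $Lx=(Ax,Bx)$, so that $\|L\|^2=\|A^*A+B^*B\|$. Fix any numbers
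$$0<\underline\gamma\le\overline\gamma<2/\|L\|^2 .$$
Step sizes are *admissible* if $\gamma_n\in[\underline\gamma,\overline\gamma]$ for all $n$.

If $T$ is $k$-demicontractive, then $I-\frac{1-k}2(I-T)$ is directed, and it generates the same sequence (1) with step sizes $2\gamma_n/(1-k)$. Under the hypotheses of [11, Theorem 3.2], these lie in a compact subinterval of $(0,1/\|L\|^2)$. We therefore normalize demicontractive operators to be directed. We use the notation
$$\Omega=\{x: Ax,Bx\in Fix(T)\},\qquad \Gamma(Q)=\{x:Ax,Bx\in Q\},$$
$$Gx=A^*(I-T)Ax+B^*(I-T)Bx,\qquad \rho(x)=\big(\|(I-T)Ax\|^2+\|(I-T)Bx\|^2\big)^{1/2}.$$

**Lemma 2.2.** *Let $T$ be directed, let $I-T$ be demiclosed at zero, and let $\Omega\ne\emptyset$. Let $\{x_n\}$ be given by (1) with admissible step sizes.*

*(i) For each $z\in\Omega$, $\|x_n-z\|$ is nonincreasing. Moreover, $\rho(x_n)\to0$, $\sum\|x_{n+1}-x_n\|^2<\infty$, and $\{x_n\}$ converges weakly to a point of $\Omega$.*

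*(ii) Let $T=P_Q$ and $\kappa=1-\overline\gamma\|L\|^2/2\in(0,1)$. If $z\in\mathcal H_1$ and $\rho(z)\le\kappa\rho(x_n)$, then $\|x_{n+1}-z\|\le\|x_n-z\|$.*

*Proof.* Since $\|Gx\|\le\|L\|\rho(x)$, we have
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\gamma_n\langle Gx_n,x_n-z\rangle+\gamma_n^2\|L\|^2\rho(x_n)^2. \tag{2}$$
For $z\in\Omega$, directedness gives $\langle Gx,x-z\rangle\ge\rho(x)^2$. Hence $\|x_n-z\|$ is nonincreasing and $\sum\rho(x_n)^2<\infty$. Demiclosedness places all weak cluster points in $\Omega$, and a Fejér monotone sequence with this property converges weakly [2, Theorem 5.5]. This proves (i).

For (ii), let $D=Q\times Q$ and $\nu=Lx-P_DLx$, so that $\|\nu\|=\rho(x)$. Then
$$\langle Gx,x-z\rangle=\|\nu\|^2+\langle\nu,P_DLx-P_DLz\rangle+\langle\nu,P_DLz-Lz\rangle\ge\rho(x)^2-\rho(x)\rho(z).$$
Substitution in (2) completes the proof. □

By Moreau's theorem [16], $T$ is a *proximity operator* if and only if it is nonexpansive and is the gradient of a convex function. Metric projections are examples. If a proximity operator $T$ has a fixed point, then $T$ is directed and $I-T$ is demiclosed at zero. Moreover, $I-T$ is the nonexpansive gradient of a convex function $g\ge0$ that vanishes exactly on $Fix(T)$; see [2]. In that case $G$ is the $\|L\|^2$-Lipschitz gradient of
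$$f(x)=g(Ax)+g(Bx),$$
and $f(x_n)$ is nonincreasing by the descent lemma.

## 3. Main Results

Throughout this section:

- $A,B:\mathcal H_1\to\mathcal H_2$ are bounded linear operators, not both zero;
- $N=\ker(A-B)$;
- the step sizes are admissible.

The component of $x_n$ in $\ker L$ is constant and has no influence on the other component. Also, (C1)–(C4) are unchanged when $A$ and $B$ are restricted to $(\ker L)^\perp$. In the lemmas and proofs we therefore assume, without loss of generality, that
$$\ker A\cap\ker B=\{0\}. \tag{3}$$

We begin with sufficiency.

**Lemma 3.1.** *Let $T$ be a proximity operator with $\Omega\ne\emptyset$. Let $p$ be the weak limit of (1), put $w_n=x_n-p$, and let $S$ be a bounded linear operator on $\mathcal H_1$.*

*(i) If $d(Sx_n,\Omega)\to0$, then $\limsup_n\langle w_n,Sw_n\rangle\le0$.*

*(ii) If $f(Sx_n)\le2f(x_n)$ for all $n$, then $\liminf_n\langle w_n,Sw_n\rangle\ge0$.*

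*Proof.* Let $r=\lim\|w_n\|$. Since $w_n\rightharpoonup0$, we have $\langle w_n,Sx_n-p\rangle-\langle w_n,Sw_n\rangle\to0$.

(i) For $z\in\Omega$, expand $\|x_m-z\|^2\le\|x_n-z\|^2$ and let $m\to\infty$. This gives $2\langle w_n,z-p\rangle\le\|w_n\|^2-r^2$. Now take $z=P_\Omega Sx_n$.

(ii) Put $y_m=(Sx_m+p)/2$. Convexity gives $f(y_m)\le f(x_m)\le f(x_k)$ for $k\le m$, and hence $\langle Gx_k,x_k-y_m\rangle\ge0$. Therefore, for $n\le m$,
$$\|x_m-y_m\|^2\le\|x_n-y_m\|^2+s_n,\qquad s_n=\sum_{k\ge n}\|x_{k+1}-x_k\|^2 .$$
Expanding and letting $m\to\infty$, we obtain
$$\liminf_m\langle w_m,Sx_m-p\rangle\ge\langle w_n,Sp-p\rangle+r^2-\|w_n\|^2-s_n .$$
The right-hand side tends to zero as $n\to\infty$. □

**Lemma 3.2.** *Let $\Omega\ne\emptyset$. The sequence (1) converges in norm if $T$ is a proximity operator and (C1) or (C2) holds, or if $T=P_Q$ and (C3) or (C4) holds.*

*Proof.* We keep the notation above and show that $r=0$. Under (C1), $\mathcal H_1$ is finite-dimensional by (3), so this is clear.

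Under (C4), say with $A$ of finite rank, $L$ is an isomorphism onto the closed subspace $A(\mathcal H_1)\times\mathcal H_2$. We have $Ax_n\to Ap\in Q$ and $d(Bx_n,Q)\to0$. The points $z_n=L^{-1}(Ap,P_QBx_n)$ therefore lie in $\Omega$ and satisfy $x_n-z_n\to0$. Lemma 3.1(i) with $S=I$ gives $r=0$.

Now assume (C2) or (C3). Under (C3), take $\theta=\frac12$ and $M=\frac12(A+B)$. Then $M(N)=\mathcal H_2$, so $\mathcal H_1=\ker M+N$ in both cases. The sum is direct by (3). Let $\Pi$ be the bounded projection onto $N$ along $\ker M$, so that $A\Pi=B\Pi=M$. Set
$$t=\min\{\theta,1-\theta\},\qquad S=(1+t)\Pi-tI .$$
Then
$$AS=\big(\theta-t(1-\theta)\big)A+(1+t)(1-\theta)B,\qquad BS=(1+t)\theta A+(1-\theta-t\theta)B .$$
Both are convex combinations of $A$ and $B$. Hence $f(Sx)\le2f(x)$, and Lemma 3.1(ii) gives
$$(1+t)\liminf_n\langle w_n,\Pi w_n\rangle\ge tr^2. \tag{4}$$

Under (C2), $N$ is finite-dimensional because $M$ is injective on it. Thus $\Pi w_n\to0$, and (4) gives $r=0$.

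Under (C3), $A|_N$ is an isomorphism onto $\mathcal H_2$. The points $(A|_N)^{-1}P_QMx_n$ lie in $\Omega$, and $d(Mx_n,Q)\to0$ by convexity. Since $\Pi x_n=(A|_N)^{-1}Mx_n$, it follows that $d(\Pi x_n,\Omega)\to0$. Lemma 3.1(i), applied to $\Pi$, and (4) give $r=0$. □

For necessity, we first isolate an algebraic property that produces counterexamples.

**Definition 3.3.** Consider a point $p\in\mathcal H_1$, vectors $e,e'\in\mathcal H_2$, an infinite-dimensional subspace $Y\subset\mathcal H_1$, and linear maps $\pi_1,\dots,\pi_s:Y\to\mathcal H_1$ such that $(y_1,\dots,y_s)\mapsto\sum_l\pi_ly_l$ is injective. Neither closedness of $Y$ nor continuity of the $\pi_l$ is required. For $K\subset Y$, put $\widehat K=\pi_1K+\dots+\pi_sK$. For a polytope $\Lambda\subset Y\times[0,1]$ containing $(0,0)$, put
$$\Lambda^0=\{y:(y,0)\in\Lambda\},\qquad Q_\Lambda=\operatorname{conv}\{A(p+y)+\varepsilon e,\ B(p+y)+\varepsilon e':(y,\varepsilon)\in\Lambda\}.$$
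These data form a *lifting system* if, for every such $\Lambda$,
$$p+\widehat{\Lambda^0}\ \subset\ \Gamma(Q_\Lambda)\ \subset\ p+\widehat{\Lambda^0}+\widehat Y^{\perp}. \tag{5}$$

Thus lifting a vertex of $\Lambda$ by an arbitrarily small height changes $Q_\Lambda$ very little, yet removes a fixed portion of the solution set.

**Lemma 3.4.** *If a lifting system exists, then there are a closed convex set $Q$ with $\Gamma(Q)\ne\emptyset$ and an open ball in $\mathcal H_1$ such that (1), with $T=P_Q$, fails to converge in norm for every $x_0$ in the ball and all admissible step sizes.*

*Proof.* **Step 1: a chain of cones.** We shall choose $v_1,v_2,\ldots\in Y$ so that the spaces $E_i=\operatorname{span}\{\pi_1v_i,\dots,\pi_sv_i\}$ are mutually orthogonal and
$$\Big\|\sum_la_l\pi_lv_i\Big\|\ge2\max_l|a_l|\qquad\text{for all }a\in\mathbb R^s. \tag{6}$$
By the injectivity assumption, every nonzero vector of $Y$ satisfies (6) after scaling.

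Given $v_i$ and $v_{i+1}$, let $c_i=\sum_l\|\pi_l(v_{i+1}-v_i)\|>0$. Choose an integer $m_i\geq 1$ with $c_i^2/m_i\le2^{-i}/12$, and divide $[v_i,v_{i+1}]$ into $m_i$ equal parts. List all division points in order as $u_0=v_1,u_1,u_2,\dots$. We say that $k$ is in *block $i$* if $u_k\in[v_i,v_{i+1})$. For such $k$, put
$$\delta_k=(c_i/m_i)^2,\qquad \Delta_k=\operatorname{conv}\{0,u_k,v_{i+1}\},$$
$$K_k=\sum_l\pi_l\big(\operatorname{cone}\{u_k,v_{i+1}\}\big),\qquad K_k'=\sum_l\pi_l\big(\operatorname{cone}\{u_{k+1},v_{i+1}\}\big).$$
These are finitely generated convex cones in $E_i+E_{i+1}$. We have $K_k'\subset K_{k+1}$ and $\sum_k\delta_k\le1/12$. Define
$$h_k(w)=\|P_{K_k}w\|=\max\{\langle w,z\rangle:z\in K_k,\ \|z\|\le1\},$$
and define $h_k'$ from $K_k'$ in the same way.

Let $z=\sum_l\pi_l(a_lu_k+b_lv_{i+1})\in K_k$ with $a_l,b_l\ge0$, and write $u_k=(1-t)v_i+tv_{i+1}$. By orthogonality and (6), both $(1-t)a_l$ and $ta_l+b_l$ are at most $\|z\|/2$. Hence $a_l+b_l\le\|z\|$, so
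$$\{z\in K_k:\|z\|\le1\}\subset\widehat{\Delta_k}. \tag{7}$$
Replacing $u_k$ by $u_{k+1}$ in the expression for $z$ shows that $d(z,K_k')^2\le\delta_k\|z\|^2$. Since $h_k(z)=\|z\|$ and $h_k'(z)^2=\|z\|^2-d(z,K_k')^2$, we obtain
$$h_k(z)-h_k'(z)\le\delta_k\|z\|\qquad(z\in K_k). \tag{8}$$
Finally, put
$$X_k=\{w:\|w\|\le2,\ h_k(w)-h_k'(w)\ge3\delta_k\}.$$
This set is weakly compact, because $h_k$ and $h_k'$ are continuous functions of $P_{E_i+E_{i+1}}w$.

**Step 2: the recursive choices.** Along with the $v_i$, we choose heights $1\ge\varepsilon_0\ge\varepsilon_1\ge\dots>0$, numbers $\eta_k>0$, and finite sets $F_k$ of unit vectors in $\mathcal H_2$.

Take any $v_1$ satisfying (6). At the start of block $i$, choose $v_{i+1}$ satisfying (6) so that $E_{i+1}\perp E_1+\dots+E_i$ and
$$Av_{i+1}\perp F_k,\quad Bv_{i+1}\perp F_k\qquad\text{for all $k$ in blocks }1,\dots,i-1. \tag{9}$$
This is possible because the orthogonality requirements are finitely many linear conditions on $Y$.

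Now treat the indices $k$ of block $i$ in order. Let
$$\Lambda_k=\operatorname{conv}\big(\{(u_j,\varepsilon_j):j<k\}\cup(\Delta_k\times\{0\})\big),\qquad Q_k=Q_{\Lambda_k},$$
and let $\sigma_k$ be the support function of the polytope $Q_k$. Note that $\Lambda_k^0=\Delta_k$.

If $p+w\in\Gamma(Q_k)$ and $\|w\|\le2$, then (5) gives $w=z+z'$ with $z\in K_k$ and $z'\perp\widehat Y$. By (8),
$$h_k(w)-h_k'(w)=h_k(z)-h_k'(z)\le2\delta_k.$$
So $p+X_k$ does not meet $\Gamma(Q_k)$. By separation, it is covered by the weakly open sets
$$\{x:\max(\langle q,Ax\rangle,\langle q,Bx\rangle)>\sigma_k(q)+2\eta\},\qquad\|q\|=1,\ \eta>0 .$$
Compactness provides a finite set $F_k$ of unit vectors and $\eta_k>0$ such that every $x\in p+X_k$ satisfies
$$\max(\langle q,Ax\rangle,\langle q,Bx\rangle)>\sigma_k(q)+2\eta_k\quad\text{for some }q\in F_k. \tag{10}$$
Choose $\varepsilon_k\in(0,1]$, no larger than the earlier heights, with $\varepsilon_k\max\{\|e\|,\|e'\|\}\le\kappa\eta_k/2$. Here $\kappa$ is as in Lemma 2.2(ii). This completes the recursion.

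**Step 3: the set $Q$.** Let $Q$ be the closed convex hull of the points
$$Ap,\quad Bp,\quad A(p+u_j)+\varepsilon_je,\quad B(p+u_j)+\varepsilon_je'\qquad(j\ge0).$$
Then $p\in\Gamma(Q)$. We claim that, for $T=P_Q$ and every $k$,
$$\rho\le\kappa\eta_k\ \text{ on }p+\widehat{\Delta_k},\qquad \rho\ge\eta_k\ \text{ on }p+X_k. \tag{11}$$

Let $k$ be in block $i$. Since $v_{i+1}=u_j$ for some $j>k$, each vertex of $Q_k$ lies within $\kappa\eta_k/2$ of $Q$. By convexity, so does all of $Q_k$. The first inclusion in (5) now gives the first estimate.

For the second, fix $q\in F_k$. The points $Ap$ and $Bp$, and the generators of $Q$ with $j<k$, belong to $Q_k$. For $j\ge k$ we can write $u_j=y+y'$ with $y\in\Delta_k$ and $y'\in\operatorname{span}\{v_{i+2},v_{i+3},\dots\}$. Here $A(p+y),B(p+y)\in Q_k$, while $Ay',By'\perp q$ by (9). Since $\varepsilon_j\le\varepsilon_k$, it follows that $\langle q,\cdot\rangle\le\sigma_k(q)+\eta_k$ on $Q$. Comparison with (10) proves (11).

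**Step 4: the orbits.** Fix a unit vector $z_0\in K_0$. Let $\|x_0-p-z_0\|<\frac12$ and put $w_n=x_n-p$. By Lemma 2.2(i), $\|w_n\|<2$ for all $n$. Consider
$$\Phi_k(w)=\|w\|^2-2h_k(w)=\min\{\|w-z\|^2-\|z\|^2:z\in K_k,\ \|z\|\le1\}.$$
Taking $z=z_0$ shows that $\Phi_0(w_0)<-\frac34$.

Let $n_0=0$, and let $n_{k+1}$ be the least $n\ge n_k$ with $\rho(x_n)<\eta_k$. It exists because $\rho(x_n)\to0$. For $n_k\le n<n_{k+1}$, relations (7) and (11) together with Lemma 2.2(ii) give $\|w_{n+1}-z\|\le\|w_n-z\|$ for every $z\in K_k$ with $\|z\|\le1$. Hence
$$\Phi_k(w_{n_{k+1}})\le\Phi_k(w_{n_k}).$$
By (11), $w_{n_{k+1}}\notin X_k$. At this point we therefore have $h_{k+1}\ge h_k'\ge h_k-3\delta_k$, and so
$$\Phi_{k+1}(w_{n_{k+1}})\le\Phi_k(w_{n_k})+6\delta_k .$$
Summing gives $\Phi_k(w_{n_k})\le-\frac14$ for all $k$. For $k$ in block $i$, we conclude that
$$\|P_{E_i+E_{i+1}}w_{n_k}\|\ge h_k(w_{n_k})\ge\tfrac18 .$$
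The $E_i$ are mutually orthogonal, so $P_{E_i+E_{i+1}}\to0$ uniformly on compact sets. Thus $\{w_n\}$ is not relatively compact, and $\{x_n\}$ does not converge in norm. □

**Lemma 3.5.** *If none of (C1)–(C4) holds, then a lifting system exists.*

*Proof.* Unless stated otherwise, we take $s=1$ and $\pi_1y=y$. The first inclusion in (5) is then immediate. Let $\Xi$ be the vector space of pairs $(\phi,\psi)$ of linear functionals on $\mathcal H_2$, *not necessarily continuous*, such that $\phi A+\psi B=0$. Put $R=(A-B)(\mathcal H_1)$.

**Case 1: one operator, say $A$, has finite rank.** Since (C1) fails, $\mathcal H_2$ and $\ker A$ are infinite-dimensional. Since (C4) fails, $V=A(\mathcal H_1)$ and $B(\ker A)$ are both proper subspaces. Choose $e'$ outside their union, and put
$$p=0,\qquad e=0,\qquad Y=\{y\in\ker A:By\perp V+\mathbb Re'\}.$$
Then $Q_\Lambda=\{By+\varepsilon e':(y,\varepsilon)\in\Lambda\}$.

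Suppose that $Ax=By+\varepsilon e'$ and $Bx=By'+\varepsilon'e'$ with $(y,\varepsilon),(y',\varepsilon')\in\Lambda$. The first equation gives $By\in V+\mathbb Re'$, hence $By=0$, and then $\varepsilon=0$ and $Ax=0$. The second gives $\varepsilon'e'=B(x-y')\in B(\ker A)$, so $\varepsilon'=0$. By (3), $x=y'\in\Lambda^0$. This proves (5).

**Case 2: both ranks are infinite, and some $(\phi,\psi)\in\Xi$ and $d\in R$ satisfy $\phi(d)\psi(d)\le0$ and $(\phi(d),\psi(d))\neq(0,0)$.** Exchanging $A$ and $B$ and changing the sign of $d$ if necessary, we may assume that $\phi(d)>0\ge\psi(d)$. Choose $p$ with $Ap-Bp=d$, and put
$$e=-d,\qquad e'=0,\qquad Y=\{y\in(\ker A)^\perp:\phi Ay=\phi By=\psi Ay=\psi By=0\}.$$
On the generators of $Q_\Lambda$ we have
$$\phi(A(p+y)-\varepsilon d)=\phi(Ap)-\varepsilon\phi(d),\qquad \phi(B(p+y))=\phi(Ap)-\phi(d),$$
$$\psi(A(p+y)-\varepsilon d)=\psi(Bp)+(1-\varepsilon)\psi(d),\qquad\psi(B(p+y))=\psi(Bp).$$
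So $\phi\le\phi(Ap)$ on $Q_\Lambda$, with equality exactly on $A(p+\Lambda^0)$, and $\psi\le\psi(Bp)$ on $Q_\Lambda$. If $x\in\Gamma(Q_\Lambda)$, then
$$0=\phi(Ax)+\psi(Bx)\le\phi(Ap)+\psi(Bp)=0 .$$
This forces $Ax\in A(p+\Lambda^0)$, that is, $x\in p+\Lambda^0+\ker A$. Since $\ker A\subset Y^\perp$, (5) follows.

**Case 3: neither of the preceding cases occurs.** Define a bilinear map $\beta:\Xi\times R\to\mathbb R^2$ by $\beta((\phi,\psi),d)=(\phi(d),\psi(d))$. The two coordinates of each nonzero value have a positive product. In particular, the subspaces $\beta(\xi,R)$ and $\beta(\Xi,d)$ have dimension at most one.

We claim that all values of $\beta$ lie on one line. Otherwise there are independent values $\beta(\xi,d)$ and $\beta(\xi',d')$. Each of $\beta(\xi,d')$ and $\beta(\xi',d)$ is a multiple of both of them, and so is zero. Then $\beta(\xi+\xi',R)=\mathbb R^2$, a contradiction.

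Hence the values lie in $\mathbb R(\theta,1-\theta)$ for some $\theta\in(0,1)$. For $d\in R$, every element of $\Xi$ therefore annihilates $((1-\theta)d,-\theta d)$. As $\Xi$ is the algebraic annihilator of $L(\mathcal H_1)$, this vector equals $Lx'$ for some $x'$. With $M=\theta A+(1-\theta)B$, we get $Mx'=0$ and $(A-B)x'=d$. Consequently,
$$\mathcal H_1=\ker M+N,\qquad M(\mathcal H_1)=A(N).$$

Since (C2) fails, $N$ is infinite-dimensional. Since (C3) fails, we can choose $e=e'\notin A(N)$. Take $p=0$. For any subspace $Y\subset N$ we have $Q_\Lambda=\{Ay+\varepsilon e:(y,\varepsilon)\in\Lambda\}$. If $Ax=Ay+\varepsilon e$ and $Bx=Ay'+\varepsilon'e$ are two such points, then $Mx\in A(N)$ forces $\theta\varepsilon+(1-\theta)\varepsilon'=0$. So $\varepsilon=\varepsilon'=0$, and
$$\Gamma(Q_\Lambda)=\{x:Lx=(Ay,By')\text{ for some }y,y'\in\Lambda^0\}. \tag{12}$$
It remains to choose $Y$. Let $Z=N\cap(\ker A+\ker B)$.

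If $Z$ is finite-dimensional, let $Y$ be a complement of $Z$ in $N$. In (12) we then have $y-y'=(y-x)+(x-y')\in Z\cap Y=\{0\}$. Hence $x=y$, and $\Gamma(Q_\Lambda)=\Lambda^0$.

If $Z$ is infinite-dimensional, take $Y=Z$ and $s=2$. By (3), each $y\in Y$ decomposes uniquely as $y=\pi_1y+\pi_2y$ with $\pi_1y\in\ker B$ and $\pi_2y\in\ker A$. Then
$$L(\pi_1y+\pi_2y')=(Ay,By').$$
This gives the required injectivity, because $A$ and $B$ are injective on $N$. It also turns (12) into $\Gamma(Q_\Lambda)=\pi_1\Lambda^0+\pi_2\Lambda^0$, which proves (5). □

We call $(A,B)$ *strong* for a class of operators if (1) converges in norm for every $T$ in the class with $\Omega\ne\emptyset$, every $x_0$, and all admissible step sizes.

**Theorem 3.6.** *The pair $(A,B)$ is strong*

*(a) for metric projections onto closed convex sets if and only if one of (C1)–(C4) holds;*

*(b) for proximity operators if and only if (C1) or (C2) holds;*

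*(c) for directed operators $T$ with $I-T$ demiclosed at zero if and only if (C1) holds.*

*If the condition in (a) or (b) fails, then a single operator of the class gives weak but not norm convergence for all admissible step sizes and all $x_0$ in an open ball. If (C1) fails, then a counterexample in (c) exists for each admissible sequence of step sizes.*

*Proof.* (a) Combine Lemmas 3.2, 3.4 and 3.5.

(b) Sufficiency is contained in Lemma 3.2. Suppose that (C1) and (C2) fail, and let $J:\mathcal H_2\to\mathcal H_2\oplus\mathbb R$ be the inclusion. The pair $(JA,JB)$ also violates (C1) and (C2). It violates (C3) and (C4) because $J$ is not onto. Let $Q\subset\mathcal H_2\oplus\mathbb R$ be the set supplied by (a) for this pair.

The operator $T=J^*P_QJ$ is nonexpansive and is the gradient of a convex function, so it is a proximity operator. Since $I-T=J^*(I-P_Q)J$, the problem $(A,B,T)$ is consistent and has the same iterates as $(JA,JB,P_Q)$.

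(c) Under (C1), $\mathcal H_1$ is finite-dimensional, and Lemma 2.2(i) applies. By (b), it remains to give a counterexample when (C2) holds and (C1) fails. We use a spiral in the spirit of Genel and Lindenstrauss [12].

Put $V=M(\mathcal H_1)$, $A_0=P_{V^\perp}A$ and $\lambda=\theta/(1-\theta)$. Then $A_0$ has infinite rank and $P_{V^\perp}B=-\lambda A_0$. Recursively choose $b_1,b_2,\ldots\in V^\perp$ so that the vectors $v_i=A_0^*b_i$ are orthonormal and the vectors $A_0v_i$ are mutually orthogonal. Let $c_i=4(\|b_i\|^2+\|b_{i+1}\|^2)/\underline\gamma$.

Divide the quarter circle from $v_i$ to $v_{i+1}$ into equal arcs of length $\omega_i$, where $c_i\omega_i\le2^{-i-1}$. List all division points as $u_0,u_1,\dots$. Set $x_n=r_nu_n$, where $r_0=1$ and $r_{n+1}=(1-c_i\omega_i^2)r_n$ when the arc from $u_n$ to $u_{n+1}$ lies on the $i$-th quarter circle. Then
$$r_n\ge1-\frac\pi2\sum_ic_i\omega_i\ge1-\frac\pi4,$$
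so $x_n$ tends to zero weakly but not in norm. On the $i$-th quarter circle,
$$\|x_n-x_{n+1}\|\le2r_n\omega_i,\qquad\langle x_n-x_{n+1},x_n\rangle\ge c_i\omega_i^2r_n^2 .$$
Let $\mu_n=(1+\lambda^2)\gamma_n\ge\underline\gamma$. Write $x_n-x_{n+1}=\mu_n(tv_i+t'v_{i+1})$ and put $a_n=tb_i+t'b_{i+1}\neq0$. Then
$$\|a_n\|^2\le\frac{4(\|b_i\|^2+\|b_{i+1}\|^2)r_n^2\omega_i^2}{\mu_n^2}\le\frac{c_i\omega_i^2r_n^2}{\mu_n}\le\langle a_n,A_0x_n\rangle. \tag{13}$$

Since $A_0$ is injective on the range of $A_0^*$, the lines $\mathbb RA_0x_n$ are distinct. Define $F:V^\perp\to V^\perp$ by $F(cA_0x_n)=ca_n$ for $c\in\mathbb R$, and by $Fy=y$ off these lines. Let $T=I-FP_{V^\perp}$. Then $Fix(T)=V$, so $0\in\Omega$, and $T$ is directed by (13). Also $Gx_n=(1+\lambda^2)A_0^*a_n$, so $\{x_n\}$ satisfies (1).

Finally, let $y_j\rightharpoonup y$ in $V^\perp$ with $Fy_j\to0$. After passing to a subsequence, either all $y_j$ lie off the lines, or all lie on one line, or they are mutually orthogonal. In each case $y=0$. Thus $I-T$ is demiclosed at zero. □

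In the following corollaries, $\mathcal H_1=\mathcal H_2=\mathcal H$ is infinite-dimensional.

**Corollary 3.7.** *Let $(a,b)\neq(0,0)$. The pair $(aI,bI)$ is strong for metric projections if and only if $a=b$ or $ab\le0$. It is strong for proximity operators if and only if $ab<0$.*

*Proof.* Condition (C1) fails, while (C2), (C3) and (C4) reduce to $ab<0$, $a=b$ and $ab=0$, respectively. □

**Corollary 3.8.** *The pair $(I,B)$ is strong for metric projections if and only if $B=0$, or $B=I$, or*
$$(B-I)(B+\lambda I)=0\ \text{ for some }\lambda>0\quad\text{and}\quad\dim Fix(B)<\infty .$$

*Proof.* Conditions (C4) and (C3) mean $B=0$ and $B=I$, respectively. In (C2) we have $M=(1-\theta)(B+\lambda I)$ with $\lambda=\theta/(1-\theta)$. The decomposition $\mathcal H=\ker(B+\lambda I)+\ker(B-I)$ is equivalent to the quadratic identity, and it implies $M(\mathcal H)=Fix(B)$. □

**Corollary 3.9.** *Let $B$ be a surjective linear isometry of $\mathcal H$. The averaged projections*
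$$x_{n+1}=\tfrac12\big(P_Qx_n+P_{B^{-1}Q}x_n\big)$$
*converge in norm for every $x_0$ and every closed convex $Q$ with $Q\cap B^{-1}Q\ne\emptyset$ if and only if $B=I$ or $B=2P_E-I$ for a finite-dimensional subspace $E$.*

*Proof.* This iteration is (1) with $A=I$, $\|L\|^2=2$ and $\underline\gamma=\overline\gamma=\frac12$. In the last alternative of Corollary 3.8, $-\lambda$ is an eigenvalue of an isometry, so $\lambda=1$. An isometric involution is the orthogonal reflection in its fixed subspace. □

Corollary 3.9 settles all surjective linear isometries. It includes the known positive case $B=-I$ [1] and the known negative case of a reflection in a hyperplane [3, 4].

## 4. Examples

A finite computation cannot distinguish weak convergence from norm convergence, so our examples are exact. Let $\mathcal H=L^2([0,1])$.

**Example 4.1.** The experiment in [11, Example 4.1] uses $A=3I$ and $B=5I$, with particular linear maps $U$ and $T$. Keep this pair and take $U=I$. By Corollary 3.7 and Theorem 3.6, there is a consistent problem with $T=P_Q$ for which norm convergence fails on a whole ball of starting points. If $B$ is replaced by $-5I$, norm convergence holds for every consistent problem in which $T$ is a proximity operator.

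**Example 4.2.** Let $\|v\|=1$, $A=I$ and $Bx=-x+\varepsilon\langle x,v\rangle v$. By Corollary 3.8, this pair is strong for metric projections exactly when $\varepsilon\in\{0,2\}$. An arbitrarily small perturbation of rank one can therefore destroy the property.

**Example 4.3.** Let $K$ be the Volterra integration operator. On $\mathcal H_1=\mathcal H\oplus\mathcal H$, define $A(u,v)=u+Kv$ and $B(u,v)=u$. Condition (C3) holds, so (1) converges in norm for every $T=P_Q$ with $\Gamma(Q)\neq\emptyset$.

This is not explained by bounded regularity in the sense of [8]. Indeed, take $Q=\{0\}$ and an orthonormal sequence $\{v_j\}$. The points $(0,v_j)$ have residual $\|Kv_j\|\to0$, but they stay at distance one from $\Omega=\{0\}$. Since (C1) and (C2) fail, the same pair is not strong for proximity operators.

## 5. Conclusion

For consistent problems with $U=I$, we have determined all pairs $(A,B)$ that force norm convergence of the modified Mann algorithm, separately for metric projections, proximity operators and demicontractive operators. In each case the answer is algebraic and does not depend on the admissible interval of step sizes.

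We have not settled the intermediate class of firmly nonexpansive operators. Theorem 3.6 shows that (C1) is sufficient for that class, and that any other strong pair must satisfy (C2).

## References

[1] J.B. Baillon, R.E. Bruck, S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, Houston J. Math. 4 (1978) 1–9.

[2] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York (2011).

[3] H.H. Bauschke, E. Matoušková, S. Reich, Projection and proximal point methods: convergence results and counterexamples, Nonlinear Anal. 56 (2004) 715–738.

[4] H.H. Bauschke, T.T. Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly, arXiv:2611.14829 (2026).

[5] P.A. Borodin, E. Kopecká, Convergence of remote projections onto convex sets, arXiv:2312.17574.

[6] R.E. Bruck, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, J. Funct. Anal. 18 (1975) 15–26.

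[7] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002) 441–453.

[8] A. Cegielski, S. Reich, R. Zalas, Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators, Optimization 69 (2020) 605–636.

[9] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221–239.

[10] Y. Censor, A. Segal, The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009) 587–600.

[11] P. Charoensawan, R. Suparatulatorn, A modified Mann algorithm for the general split problem of demicontractive operators, Results Nonlinear Anal. 5 (2022) 213–221.

[12] A. Genel, J. Lindenstrauss, An example concerning fixed points, Israel J. Math. 22 (1975) 81–86.

[13] G. Gripenberg, On the asymptotic behavior of nonlinear contraction semigroups, Math. Scand. 44 (1979) 385–397.

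[14] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004) 35–61.

[15] A. Kangtunyakarn, Iterative scheme for finding solutions of the general split feasibility problem and the general constrained minimization problems, Filomat 33 (2019) 233–243.

[16] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965) 273–299.

[17] A. Moudafi, The split common fixed-point problem for demicontractive mappings, Inverse Probl. 26 (2010) 055007.

[18] H. Okochi, A note on asymptotic strong convergence of nonlinear contraction semigroups, Proc. Japan Acad. Ser. A 56 (1980) 83–84.
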